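# Learning Dynamic VCG Mechanisms with $\sqrt T$ Expected Regret: The Optimal Trade-off with Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns the dynamic Vickrey–Clarke–Groves (VCG) mechanism in an unknown linear Markov decision process must control three regrets: those of the welfare, the agents and the seller. Over $T$ rounds, the expectation of the largest of the three is known to have minimax order $T^{2/3}$. We ask how small the largest of the three *expectations* can be, since this is what risk-neutral participants care about. We give a mechanism with bounded prices under which every participant has expected regret $\tilde O(\sqrt T)$ and no agent gains more than $\tilde O(\sqrt T)$ in expectation by misreporting. The improvement must be paid for in risk. For every attainable level of expected regret, we determine the smallest possible $L^p$ norm of the realized regret. At expected regret $\sqrt T$, it is $T^{3/4}$ for $p\le2$ and $T^{1-1/(2p)}$ for $p>2$. For large $T$, the upper and lower bounds match up to logarithms in $T$, the number of agents, the dimension and the horizon.

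## 1 Introduction

The VCG mechanism chooses the outcome of highest welfare and charges each agent the loss that her presence imposes on the others (Vickrey, 1961; Clarke, 1971; Groves, 1973). In an unknown environment, both the outcome and the prices must be learned. Kandasamy et al. (2023) study this problem for bandits, and Qiu et al. (2024) for episodic linear Markov decision processes (MDPs). Both find a regret of order $T^{2/3}$, against $\sqrt T$ in ordinary reinforcement learning (RL). The price of agent $i$ depends on the best policy in her absence, which an efficient seller has no reason to play. Playing it for $K$ rounds costs about $K$ and leaves a total pricing error of about $T/\sqrt K$.

The lower bounds in both papers concern the *expected maximum* of the welfare, agent and seller regrets. A high price hurts the agents and a low price hurts the seller, so this criterion counts errors of both signs. Yet the participants maximize expected quasi-linear utility, and a pricing error of mean zero costs them nothing. This suggests a question:

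*Can the welfare, the seller and every agent all have $\tilde O(\sqrt T)$ regret in expectation? If so, at what risk?*

The obstacle is that an optimal value is a nonsmooth function of the environment. The usual estimates from $K$ episodes have a bias as large as their error. In fact, we show that if an allocation rule has welfare regret $\tilde O(T^{2/3})$ with high probability, then no bounded pricing rule can improve the exponent $2/3$, even in expectation.

We therefore make the length of exploration random. For each agent, the seller runs a standard RL algorithm on the rewards of everyone else, and reruns it with twice as many episodes for as long as a fair coin shows heads. A weighted telescoping sum of the results has the bias of the longest possible run. Its expected cost is only logarithmically larger than that of the shortest run.

We make three contributions.

1. We obtain $\tilde O(\sqrt T)$ expected regret for every participant, with truthfulness and individual rationality in expectation at the same rate. The expected welfare regret is minimax optimal even among algorithms that ignore prices.
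2. We determine the trade-off between expected regret and the $L^p$ norm of the realized regret, in all problem parameters. A single mechanism is optimal for all $1\le p\le\log T$ at once.
3. We show that rare, very long explorations are necessary.

### 1.1 Related Works

The closest works are Kandasamy et al. (2023) and Qiu et al. (2024), and we use the model and regrets of the latter. They prove an upper bound $\tilde O(nn_RdH^{7/3}T^{2/3})$ and a lower bound $\Omega(n^{4/3}H^{2/3}T^{2/3}+nn_Rd\sqrt{HT})$, in the notation of Section 2. Lyu et al. (2022) treat offline data. Leon and Etesami (2025) bound the three expected regrets in average-reward MDPs, up to a small per-round error. For procurement auctions, Chen et al. (2026) pair $\sqrt T$ welfare regret with a $T^{3/4}$ incentive error. They show that this is tight for payments frozen after a fixed exploration phase, when the error is measured after that phase.

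Randomized payments have removed a $T^{2/3}$ barrier before. Babaioff et al. (2015) use them to obtain truthfulness in expectation in single-parameter bandit auctions, and Wilkens and Sivan (2012) study the risk that this creates. There, agents know their values and bid once, and the aim is to implement a given monotone allocation rule. Simchi-Levi et al. (2023) study expected regret against tail risk in bandits without payments.

Our price estimator is a randomized multilevel estimator (McLeish, 2011; Rhee and Glynn, 2015), truncated as in Asi et al. (2021). Paing and Jacot (2026) study the optimality of such estimators for costly approximate oracles. Crediting each agent with the others' reported rewards is the team transfer of Groves (1973) and Athey and Segal (2013). Our base learner is that of He et al. (2023).

The lower bounds use a hypercube MDP in the style of Zhou et al. (2021) and moment-matching priors (Lepski et al., 1999; Cai and Low, 2011). Such priors were recently applied to value estimation in linear bandits in arXiv:2612.11476. The reduction from regret to price estimation follows Kandasamy et al. (2023). Our argument must also handle mechanisms for which only the *expected* amount of exploration is bounded.

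## 2 Problem Setup

There are $n$ agents and a seller, who has index $0$. An episode has $H$ steps and starts from a fixed state $x_1$. The action set is finite. Given the state and action $(x,a)$ at step $h$, the next state and the rewards are drawn independently of the past. Agents' rewards lie in $[0,1]$ and the seller's in $[0,R_{\max}]$, where $R_{\max}\ge1$. Their means are $r_{i,h}(x,a)$. Put $n_R=n+R_{\max}$ and $M=n_RH$.

**Linear MDP.** For a known feature map $\phi$ into the unit ball of $\mathbb R^d$,
$$\mathcal P_h(\cdot\mid x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle,\qquad r_{i,h}(x,a)=\langle\phi(x,a),\theta_{ih}\rangle .$$
The unknown parameters satisfy $\|\int f\,d\mu_h\|\le\sqrt d$ whenever $|f|\le1$, $\|\theta_{ih}\|\le\sqrt d$ for $i\ge1$, and $\|\theta_{0h}\|\le R_{\max}\sqrt d$. Let $\Theta$ be the class of these environments.

**Markov VCG Mechanism.** Let $V^\pi(r)$ be the expected total reward of a policy $\pi$ under the reward function $r$. Put $R=\sum_{i=0}^nr_i$, $R^{-i}=R-r_i$, and
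$$W=\max_\pi V^\pi(R),\qquad W_i=\max_\pi V^\pi(R^{-i}).$$
The mechanism plays a maximizer $\pi_*$ of $V^\pi(R)$ and charges $p_{i*}=W_i-V^{\pi_*}(R^{-i})$. Agent $i$ has utility $u_{i*}=W-W_i\ge0$. The seller has utility $u_{0*}=V^{\pi_*}(r_0)+\sum_ip_{i*}$.

**Mechanism Design with an Unknown MDP.** In round $t\le T$, the seller chooses a deterministic Markov policy $\pi^t$ using the history and private randomness. He observes the trajectory, his own rewards and the agents' reported rewards, which lie in $[0,1]$. He then charges integrable prices $p_{it}$. The cumulative utilities are
$$U_{iT}=\sum_t\big(V^{\pi^t}(r_i)-p_{it}\big),\qquad U_{0T}=\sum_t\Big(V^{\pi^t}(r_0)+\sum_ip_{it}\Big).$$
The regrets are
$$\mathrm{Reg}^W_T=\sum_t\big(W-V^{\pi^t}(R)\big),\qquad \mathrm{Reg}_{iT}=Tu_{i*}-U_{iT}\quad(0\le i\le n),\qquad \mathrm{Reg}^\sharp_T=\sum_{i=1}^n\mathrm{Reg}_{iT}.$$
Since prices cancel,
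$$\mathrm{Reg}^W_T=\mathrm{Reg}^\sharp_T+\mathrm{Reg}_{0T}.\tag{1}$$

**Mean Regret and Risk.** Let $\mathrm{Reg}_T=\max\{n\mathrm{Reg}^W_T,\mathrm{Reg}^\sharp_T,\mathrm{Reg}_{0T}\}$. Under truthful reports, define
$$\mathrm{Mean}=\sup_\Theta\max\big\{n\,\mathbb E\,\mathrm{Reg}^W_T,\ \mathbb E\,\mathrm{Reg}^\sharp_T,\ \mathbb E\,\mathrm{Reg}_{0T}\big\},\qquad \mathrm{Risk}_p=\sup_\Theta\|\mathrm{Reg}_T\|_p ,$$
where $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $p\ge1$. Then $\mathrm{Mean}\le\mathrm{Risk}_1\le\mathrm{Risk}_p$. The earlier $T^{2/3}$ lower bounds concern $\mathrm{Risk}_1$.

Call the reports of the agents other than $i$ *stationary* if substituting them for those agents' rewards gives an environment in $\Theta$. We use the following notions, required for every $i$ whenever the others' reports are stationary.

1. A mechanism is *$\delta$-truthful in expectation* if no reporting strategy, however adaptive, raises $\mathbb E\,U_{iT}$ by more than $\delta$ over truthful reporting.
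2. It is *$\delta$-individually rational in expectation* if truthful reporting gives $\mathbb E\,U_{iT}\ge-\delta$.

**Conventions.** We assume $n\ge2$, $d\ge6$, $H\ge3$ and
$$T\ge(n_RdH)^{c_*}\tag{2}$$
for a sufficiently large absolute constant $c_*$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute powers of $\log T$. Two scales appear throughout:
$$B_0=nn_RdH^{3/2}T^{1/2},\qquad B_1=nn_R^{2/3}d^{2/3}H^{4/3}T^{2/3}.$$
They satisfy $B_1^3=nHT\,B_0^2$, and (2) gives $B_0\le B_1\le nHT$.

## 3 Algorithm

### 3.1 Algorithmic Framework

The mechanism uses a single-agent learner as a black box. For $\mathfrak R\in\{R,R^{-1},\dots,R^{-n}\}$, a call $\texttt{Learn}(\mathfrak R,N)$ starts with no data and plays $N$ episodes. It reads only the trajectories and the rewards that make up $\mathfrak R$. It returns $X\in[0,M]$, the average observed total of those rewards per episode.

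**Lemma 3.1.** *Let $\lambda=2\log^2T$. There are a procedure $\texttt{Learn}$ and a number $\iota=\tilde O(1)$, with $\iota\ge\lambda$, such that the following holds for $\kappa=\iota n_RdH^{3/2}$. If $d^{12}H^{13}\le N\le T$, then with probability at least $1-e^{-\lambda}$ the policies $\pi^k$ played by $\texttt{Learn}(\mathfrak R,N)$ and its output satisfy*
$$\max_\pi V^\pi(\mathfrak R)-\frac1N\sum_{k=1}^NV^{\pi^k}(\mathfrak R)\le\frac\kappa{\sqrt N},\qquad \Big|X-\max_\pi V^\pi(\mathfrak R)\Big|\le\frac\kappa{\sqrt N}.$$

We call such a run *accurate*. The lemma is derived from He et al. (2023) in Appendix C.

The input to the mechanism is a target $B\in[B_0,B_1]$ for the mean regret. It fixes the shortest run length $K$ and the largest number of doublings $L$:
$$K=\Big\lceil\frac{13B}{n^2H}\Big\rceil,\qquad \bar N=\frac{TB_0^2}{\iota^2B^2},\qquad L=\min\{l\in\mathbb Z_{\ge0}:2^lK\ge\bar N\}.$$
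Let $Y_{it}\in[0,M]$ be the total, over episode $t$, of the seller's rewards and the reports of all agents except $i$. Let $\Pi_I$ denote projection onto an interval $I$.

> **Algorithm 1** (`VCG-Lottery`)
>
> *Exploration phase. No prices are charged.*
>
> 1. Draw independent $J_1,\dots,J_n\in\{0,\dots,L\}$ with $\Pr(J_i\ge l)=2^{-l}$. Let $\tau=\sum_i\sum_{l=0}^{J_i}2^lK$.
> 2. If $\tau>T/2$, set $\tau'=0$ and $F_i=0$ for all $i$, and go to step 4.
> 3. Set $\tau'=\tau$. For each $i$ and $l=0,\dots,J_i$, obtain $X_{il}$ from $\texttt{Learn}(R^{-i},2^lK)$. Set
> $$F_i=\Pi_{[-M,2M]}\Big[X_{i0}+\sum_{l=1}^{J_i}2^l\,(X_{il}-X_{i,l-1})\Big].$$
>
> *Exploitation phase.*
>
> 4. Run $\texttt{Learn}(R,T-\tau')$. In each round $t>\tau'$, charge
> $$p_{it}=\frac{TF_i-\sum_{t'\le\tau'}Y_{it'}}{T-\tau'}-Y_{it}.$$

### 3.2 Exploration Phase

The number $F_i$ estimates $W_i$. Level $l$ is reached with probability $2^{-l}$, so each level uses $K$ episodes per agent in expectation. The weight $2^l$ cancels this probability, and the sum telescopes on average. For $B=B_0$, the shortest run has length about $\sqrt T$ and the longest about $T$. No reward-free exploration is needed.

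### 3.3 Exploitation Phase

The prices are chosen so that, on every path,
$$\sum_{t=1}^Tp_{it}=TF_i-\sum_{t=1}^TY_{it}.\tag{3}$$
Each agent is thus credited with the others' rewards in *all* rounds. This matters because her reports steer the runs that price the other agents. By (3), she bears any welfare loss that she causes there.

## 4 Main Results

The trade-off is described by the function
$$\Phi_p(B)=B\Big(\frac{B_1}{B}\Big)^{3\alpha_p},\qquad \alpha_p=\max\Big\{\frac12,\ 1-\frac1p\Big\},$$
which decreases in $B$.

**Theorem 4.1.** *For every $B\in[B_0,B_1]$, Algorithm 1 always charges $|p_{it}|\le4n_RH$. In every environment in $\Theta$, the following hold.*

1. *Under truthful reports,*
$$\mathbb E\,\mathrm{Reg}^W_T=\tilde O(B/n),\qquad \max_{i\ge1}|\mathbb E\,\mathrm{Reg}_{iT}|=\tilde O(B/n),\qquad|\mathbb E\,\mathrm{Reg}_{0T}|=\tilde O(B).$$
2. *Under truthful reports, $\|\mathrm{Reg}_T\|_p=\tilde O(\Phi_p(B))$ for all $1\le p\le\log T$.*
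3. *The mechanism is $\tilde O(B/n)$-truthful and $\tilde O(B/n)$-individually rational in expectation.*

The matching lower bound allows unbounded prices and imposes no incentive constraints.

**Theorem 4.2.** *Every mechanism satisfies $\mathrm{Mean}\ge\sup_\Theta n\,\mathbb E\,\mathrm{Reg}^W_T\ge cB_0$ and, for every $1\le p<\infty$,*
$$\mathrm{Risk}_p\ge\frac{c\,\Phi_p(\mathrm{Mean})}{\log^3T}.$$

In particular, the minimax mean regret is
$$\tilde\Theta\big(nn_RdH^{3/2}\sqrt T\big).$$
At $B=B_0$, the welfare and each agent lose $\tilde O(n_RdH^{3/2}\sqrt T)$ in expectation. This is the minimax regret of a planner who learns only the efficient policy. The prices have the same range as those of Qiu et al. (2024), up to a constant factor.

| | $\mathrm{Mean}$ | $\mathrm{Risk}_p$, $p\le2$ | $\mathrm{Risk}_p$, $p>2$ |
|---|---|---|---|
| Qiu et al. (2024) | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ |
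| Algorithm 1, $B=B_0$ | $T^{1/2}$ | $T^{3/4}$ | $T^{1-1/(2p)}$ |
| Algorithm 1, $B\asymp T^b$, $\frac12\le b\le\frac23$ | $T^b$ | $T^{1-b/2}$ | $T^{b+(2-3b)(1-1/p)}$ |

*Table 1: Dependence on $T$, up to logarithms.*

**Further Discussion on Theorems 4.1 and 4.2.** All the curves $\Phi_p$ meet at $B=B_1$, where mean regret and risk have the same order. The known $T^{2/3}$ rate is this endpoint of the trade-off. At the other endpoint the risk is still sublinear for each fixed $p$, so the realized regret per round still tends to zero.

The next result explains why earlier algorithms cannot be repaired by changing their prices.

**Proposition 4.3.** *Let $S\ge B_0$. Suppose that a mechanism always charges $|p_{it}|\le T$, and that $\Pr(n\mathrm{Reg}^W_T>S)\le T^{-5}$ in every environment under truthful reports. Then*
$$\mathrm{Mean}\ge\frac c{\log T}\sqrt{\frac{B_1^3}{S}}.$$

For fixed $n,d,H,R_{\max}$, a high-probability welfare regret of $\tilde O(T^{2/3})$ therefore forces $\mathrm{Mean}=\tilde\Omega(T^{2/3})$. Conversely, a mechanism with such prices and $\mathrm{Mean}=\tilde O(B_0)$ must, in some environment, lose $\tilde\Omega(HT)$ welfare with probability greater than $T^{-5}$.

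## 5 Proof Sketch

Complete proofs are in Appendices B–E.

### 5.1 Proof Sketch of Theorem 4.1

By (3), an agent's regret equals the welfare regret plus $T(F_i-W_i)$, up to a martingale. The bias of $F_i$ is that of the longest run, namely $\tilde O(B/(nT))$.

A good policy for $R^{-i}$ loses only about $H$ in welfare per episode, because only one agent is ignored. Exploration therefore costs $\tilde O(nKH)=\tilde O(B/n)$ in expectation.

The fluctuations are governed by the independent variables $J_i$. Rosenthal's inequality bounds them by a variance term and a $p$-th moment term. These give the two branches of $\alpha_p$.

### 5.2 Proof Sketch of Theorem 4.2

We construct environments in which a safe action is efficient, while the VCG revenue depends on the optimal value of a costly trial branch. Two priors separate the mean revenue by about $\Lambda$. Their moments match, so they are almost perfectly indistinguishable until $n\mathrm{Reg}^W_T$ exceeds about $B_1^3/(\Lambda T)^2$.

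A mechanism with mean regret $B$ explores that much with probability at most about $B(\Lambda T)^2/B_1^3$. For $\Lambda T\approx B$, its expected revenue must still differ between the two priors. The entire difference must then be collected on an event of probability about $(B/B_1)^3$. Hölder's inequality gives the bound for $p>2$. For $p\le2$ we take $\Lambda T\approx\mathrm{Risk}_1$ instead.

## 6 Conclusion

For risk-neutral participants, learning the dynamic VCG mechanism has the same minimax rate as learning the efficient policy. The $T^{2/3}$ barrier measures fluctuations, and $\Phi_p$ says how much they must grow as the expected regret falls. Our guarantees are ex ante, allow negative prices, and require $T$ to be known and polynomially large. We leave open the trade-off when agents may leave after seeing their prices.

# Appendix

## A Table of Notation

| Notation | Meaning |
|---|---|
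| $W,\ W_i$ | optimal welfare with all agents, and without agent $i$ |
| $M$ | $n_RH$, the largest total reward of an episode |
| $K,\ L,\ J_i$ | shortest run length, cap on doublings, doublings for agent $i$ |
| $I_{il}$ | $\mathbf 1\{J_i\ge l\}$ |
| $\kappa$ | $\iota n_RdH^{3/2}=\iota B_0/(n\sqrt T)$ |
| $\varepsilon_l$ | $\kappa/\sqrt{2^lK}$, the accuracy at level $l$ |
| $\omega$ | $(B_1/B)^3\ge1$ |

## B Proof of Theorem 4.1

The fraction in step 4 lies in $[-3M,4M]$, because $\tau'\le T/2$ and $F_i\in[-M,2M]$. Hence $|p_{it}|\le4M$.

Since $\Phi_p=\Phi_2$ for $p\le2$, it suffices to treat $2\le p\le\log T$. Write $\alpha=1-1/p$. Until the last paragraph of the proof, reports are truthful.

**Parameters.** We have $L\le\log_2T$ and $\bar N\le2^LK\le\max\{K,2\bar N\}$. Also $B/(n^2H)\ge\sqrt T$, so $\sqrt T\le K\le14B/(n^2H)$. We claim that
$$\varepsilon_L\le\frac{\iota^2B}{nT},\qquad 2^L\le n\omega,\qquad 2^L\varepsilon_L\le\frac M9\ \text{ if }L\ge1.\tag{4}$$
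The first bound follows from $2^LK\ge\bar N$. The second is trivial if $L=0$. If $L\ge1$, then $2^LK\le2\bar N$, and so
$$2^L\le\frac{n^2HTB_0^2}{B^3}=n\omega,\qquad 2^L\varepsilon_L\le\frac{\kappa\sqrt{2\bar N}}K=\frac{\sqrt2B_0^2}{nBK}\le\frac{\sqrt2\,nH}{13}\le\frac M9 .$$
Finally, $nK\le14(n_R^2d^2H)^{1/3}T^{2/3}$ and $\bar N\le T/\lambda^2$. With $K\ge\sqrt T$ and (2), these give
$$K\ge d^{12}H^{13},\qquad\varepsilon_0\le H,\qquad 2n(L+1)K+2\lambda\,2^LK\le T/2.\tag{5}$$

**The Good Event.** Each run starts afresh. We may therefore generate all $n(L+1)$ possible exploration runs in advance, independently of $J=(J_1,\dots,J_n)$, and let the mechanism use those with $l\le J_i$. Let $\mathcal E_1$ be the event that all of them are accurate. It is independent of $J$.

Since $\mathbb E\exp(\sum_iI_{il})\le\exp((e-1)n2^{-l})$, Markov's inequality gives
$$\Pr\Big(\sum_iI_{il}>2n2^{-l}+\lambda\Big)\le e^{-\lambda}.$$
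If this happens for no $l$, then $\tau=K\sum_l2^l\sum_iI_{il}\le T/2$ by (5).

Let $\mathcal E$ be the event that $\mathcal E_1$ holds, $\tau\le T/2$, and the exploitation run is accurate. By Lemma 3.1,
$$\Pr(\mathcal E^c)\le\big((n+1)(L+1)+1\big)e^{-\lambda}\le T^{-\log T},\qquad\text{so}\qquad\|\mathbf 1_{\mathcal E^c}\|_p\le1/T.\tag{6}$$

**A Moment Bound.** For fixed $l$, the variables $2^lI_{il}-1$ are independent and centered. Their variances are at most $2^l$, and their absolute $p$-th moments are at most $2^{l(p-1)}$. For any numbers $y_i\in[-1,1]$, Lemma E.2 gives
$$\Big\|\sum_i(2^lI_{il}-1)y_i\Big\|_p\le Cp\big[(n2^l)^{1/2}+n^{1/p}2^{l\alpha}\big]\le2Cp\,2^{(l-L)/2}\,n\omega^\alpha.\tag{7}$$
The last step uses $\alpha\ge1/2$, $2^L\le n\omega$ and $\omega\ge1$.

**Price Estimates.** Put $D_{il}=X_{il}-X_{i,l-1}$ and $F_i^0=X_{i0}+\sum_{l=1}^L2^lI_{il}D_{il}$. On $\mathcal E_1$ we have $|D_{il}|\le(1+\sqrt2)\varepsilon_l$, where $\varepsilon_l=2^{(L-l)/2}\varepsilon_L$. If $L\ge1$, then (4) gives
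$$\sum_{l=1}^L2^l|D_{il}|\le(1+\sqrt2)(2+\sqrt2)\,2^L\varepsilon_L\le M.$$
Thus $F_i^0\in[-M,2M]$ on $\mathcal E_1$, and $F_i=F_i^0$ on $\mathcal E$.

Define $\eta_i=(F_i^0-W_i)\mathbf 1_{\mathcal E_1}$. Then $|F_i-W_i-\eta_i|\le4M\mathbf 1_{\mathcal E^c}$. Telescoping gives
$$\eta_i=\Big[X_{iL}-W_i+\sum_{l=1}^L(2^lI_{il}-1)D_{il}\Big]\mathbf 1_{\mathcal E_1}.$$
Condition on the exploration runs. The sum then has mean zero, so $|\mathbb E\eta_i|\le\varepsilon_L$. Applying (7) at each level gives
$$\Big\|\sum_i\eta_i\Big\|_p\le n\varepsilon_L+CpL\,n\varepsilon_L\,\omega^\alpha.$$
Using (4), (6) and $M\le B/n$, we conclude that
$$T\,|\mathbb EF_i-W_i|=\tilde O(B/n),\qquad T\Big\|\sum_i(F_i-W_i)\Big\|_p=\tilde O(B\omega^\alpha).\tag{8}$$

**Welfare Regret.** Since $0\le r_i\le1$, we have $W\le W_i+H$ and $V^\pi(R)\ge V^\pi(R^{-i})$. Hence, for every policy,
$$W-V^\pi(R)\le H+W_i-V^\pi(R^{-i}).$$
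An accurate run at level $l$ therefore has welfare regret at most $(H+\varepsilon_l)2^lK\le2H\,2^lK$. It follows that
$$0\le\mathrm{Reg}^W_T\le2H\tau+\kappa\sqrt T+MT\mathbf 1_{\mathcal E^c}.$$
We have $\mathbb E\tau=n(L+1)K$, and (7) with $y_i=1$ gives $\|\tau\|_p\le Cp\,n(L+1)K\omega^\alpha$. Also $nKH\le14B/n$ and $\kappa\sqrt T\le\iota B/n$. Therefore
$$\mathbb E\,\mathrm{Reg}^W_T=\tilde O(B/n),\qquad n\|\mathrm{Reg}^W_T\|_p=\tilde O(B\omega^\alpha).\tag{9}$$

**Agent and Seller Regret.** Let $\Xi_i=\sum_t(Y_{it}-V^{\pi^t}(R^{-i}))$. This is a sum of martingale differences bounded by $M$. Thus $\mathbb E\,\Xi_i=0$, and the Azuma–Hoeffding inequality gives $\|\Xi_i\|_p\le CM\sqrt{pT}=\tilde O(B/n)$. By (3),
$$U_{iT}=\sum_tV^{\pi^t}(R)-TF_i+\Xi_i.\tag{10}$$
Since $u_{i*}=W-W_i$, this says
$$\mathrm{Reg}_{iT}=\mathrm{Reg}^W_T+T(F_i-W_i)-\Xi_i.$$
Now (8) and (9) give $|\mathbb E\,\mathrm{Reg}_{iT}|=\tilde O(B/n)$ and $\|\mathrm{Reg}^\sharp_T\|_p=\tilde O(B\omega^\alpha)$. The seller's bounds follow from (1). As $B\omega^\alpha=\Phi_p(B)$, parts 1 and 2 are proved.

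**Individual Rationality and Truthfulness.** Suppose that the others' reports are stationary, and apply the preceding analysis to the environment in which those reports replace their rewards. If agent $i$ is truthful, then
$$\mathbb E\,U_{iT}=Tu_{i*}-\mathbb E\,\mathrm{Reg}_{iT}\ge-\tilde O(B/n).$$
Identity (10) and $\mathbb E\,\Xi_i=0$ hold under every strategy of agent $i$. The law of $F_i$ does not depend on her strategy, because $F_i$ is determined by $J$ and by fresh runs that never read her reports. Every strategy therefore earns at most $TW-T\,\mathbb EF_i$ in expectation. Truthful reporting earns this amount minus $\mathbb E\,\mathrm{Reg}^W_T=\tilde O(B/n)$. This proves part 3. ∎

## C Proof of Lemma 3.1

Lemma E.1 assumes known deterministic rewards, so we move the unknown reward into the transitions. Write $\mathfrak R_h/n_R=\langle\phi,\theta_h\rangle$, where $\|\theta_h\|\le\sqrt d$.

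Define an auxiliary MDP with horizon $2H$ and two new absorbing states $\top$ and $\bot$. Its reward is $1$ at $\top$ in steps $H+1,\dots,2H$, and $0$ otherwise. For $h\le H$, let $\gamma_h=1/(H-h+1)$, and give the original states the transition measure
$$\mu_h'=(1-\gamma_h)\mu_h+\gamma_h\theta_h\,\delta_\top+\gamma_h\big(\mu_h(\mathcal S)-\theta_h\big)\delta_\bot ,$$
where $\mathcal S$ is the original state space. This defines a probability kernel because $\langle\phi,\mu_h(\mathcal S)\rangle=1$. After step $H$ the original states are never occupied, and we let them lead to $\bot$.

Give $\top$ and $\bot$ one new feature coordinate each. The integral of any $|f|\le1$ against the resulting vector measure has squared norm at most $9d+2$. After padding the features with zeros, we have a linear MDP of dimension $9d+2$. A policy has value $V^\pi(\mathfrak R)/n_R$ in it.

One real episode simulates one auxiliary episode. Play the learner's policy for $H$ steps, and draw $h$ uniformly from $\{1,\dots,H\}$. Keep the real trajectory up to $(x_h,a_h)$. Then move to $\top$ with probability equal to the observed $\mathfrak R$-reward at step $h$ divided by $n_R$, and to $\bot$ otherwise.

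Let $\texttt{Learn}$ run the algorithm of Lemma E.1 on this simulation, with failure probability $e^{-\lambda}/2$. Its regret for $\mathfrak R$ is
$$\tilde O\big(n_R(dH^{3/2}\sqrt N+d^7H^8)\big),$$
and the first term dominates when $N\ge d^{12}H^{13}$. By the Azuma–Hoeffding inequality, $X$ is within $CM\sqrt{\lambda/N}$ of $\frac1N\sum_kV^{\pi^k}(\mathfrak R)$, except with probability $e^{-\lambda}/2$. Both claims follow for a suitable $\iota$. ∎

## D Proof of Lower Bound

### D.1 Construction

Put
$$m=\lfloor n/2\rfloor,\quad \bar H=\lfloor(H-1)/2\rfloor,\quad\bar d=d-4,\quad\gamma=\frac1{4\bar H},\quad w=(m+R_{\max})\bar H.$$
Then $m\ge n/3$, $\bar H\ge H/4$, $\bar d\ge d/3$ and $w\ge\max\{n_RH/12,\,2\bar H\}$. The unknown parameter is $z\in[-s,s]^{\bar H\times\bar d}$, where $\bar ds\le\gamma/2$.

**Transitions.** The states are $x_1,x_{\rm safe},x_{\rm try},x_{\rm win}$, and the actions are $a\in\{\pm1\}^{\bar d}$.

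- From $x_1$, an action with $a_1=1$ leads to $x_{\rm safe}$. Any other action leads to $x_{\rm try}$, and we then call the round a *trial*.
- At step $h+1$, for $1\le h\le\bar H$, action $a$ leads from $x_{\rm try}$ to $x_{\rm win}$ with probability $\gamma+\langle z_h,a\rangle$.
- In all other cases, the state does not change.

Each success probability $b$ lies in $[\gamma/2,3\gamma/2]$, so
$$\frac1{b(1-b)}\le16\bar H.\tag{11}$$
Define $\psi(y)=1-\prod_{h=1}^{\bar H}(1-\gamma-y_h)$. For $|y_h|\le\gamma/2$, its partial derivatives lie in $[1/2,1]$. A trial with actions $a^1,\dots,a^{\bar H}$ reaches $x_{\rm win}$ with probability $\psi((\langle z_h,a^h\rangle)_h)$. The largest such probability is $P^*(z)=\psi((\|z_h\|_1)_h)$.

**Rewards.** Let $P_0=\psi(0)\in[1/5,1/4]$ and $\beta=mP_0/(m-\frac12)\in[1/5,1/2]$. Rewards are deterministic, and are paid in each of the last $\bar H$ steps.

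- At $x_{\rm safe}$, agents $1,\dots,m$ receive $\beta$ and the seller receives $R_{\max}P_0$.
- At $x_{\rm win}$, agents $m+1,\dots,2m$ receive $1$ and the seller receives $R_{\max}$.

No other rewards are received. A trial with success probability $P$ has welfare $wP$.

**Linearity.** Let $\phi(x_{\rm safe},a)=e_1$ and $\phi(x_{\rm win},a)=e_3$. Let $\phi(x_1,a)$ be $e_1$ if $a_1=1$ and $e_2$ otherwise, and let
$$\phi(x_{\rm try},a)=\frac1{\sqrt2}\Big(e_4+\bar d^{-1/2}\sum_ja_je_{4+j}\Big).$$
For $1\le h\le\bar H$, the coordinates of $\mu_{h+1}$ are
$$\delta_{\rm safe},\quad\delta_{\rm try},\quad\delta_{\rm win},\quad\sqrt2\big(\gamma\delta_{\rm win}+(1-\gamma)\delta_{\rm try}\big),\quad\big(\sqrt{2\bar d}\,z_{hj}(\delta_{\rm win}-\delta_{\rm try})\big)_{j\le\bar d}.$$
At the other steps, replace $\gamma$ and $z_h$ by zero. For $|f|\le1$ we get $\|\int f\,d\mu\|^2\le5+8(\bar ds)^2\le d$. The reward vectors are supported on $e_1$ and $e_3$ and satisfy the norm bounds. (The state $x_1$ is never occupied when rewards are paid.) So these environments belong to $\Theta$.

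### D.2 The Bound on the Mean Regret

In this subsection only, set the rewards at $x_{\rm safe}$ to zero. Let $s=1/(16\sqrt{\bar HT})$, which is admissible by (2). Draw $z$ uniformly from $\{\pm s\}^{\bar H\times\bar d}$.

Let $a^1,\dots,a^{\bar H}$ be the actions that $\pi^t$ prescribes at $x_{\rm try}$. By the derivative bound on $\psi$, the welfare regret of round $t$ is at least
$$ws\cdot\#\{(h,j):a^h_j\ne\operatorname{sign}z_{hj}\}.$$
This also holds if $\pi^t$ chooses the safe branch, which is now worth zero.

By (11), flipping one coordinate of $z$ changes the law of the whole interaction by a Kullback–Leibler divergence of at most $T(2s)^2\cdot16\bar H=1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Each sign is therefore wrong with probability at least $1/4$, on average over $z$. For some $z$,
$$n\,\mathbb E\,\mathrm{Reg}^W_T\ge nwsT\bar H\bar d/4\ge cB_0.$$
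This is the first claim of Theorem 4.2. With (2), it also gives $\mathrm{Mean}\ge1$.

### D.3 Two Priors

Restore the rewards at $x_{\rm safe}$. Fix $\Lambda\in(0,nH/240]$ and set
$$s=\frac{\Lambda}{mw\bar H\bar d},\qquad\Delta=\frac{\beta\bar H}4.$$
Then $w\bar H\bar ds=\Lambda/m\le\bar H/20\le\Delta$. In particular $\bar ds\le1/(20w)\le\gamma/2$, as required.

Let $g(z)=\sum_ip_{i*}$ be the VCG revenue, and let $Z=\frac1T\sum_{i,t}p_{it}$ be the average revenue of the mechanism.

**Lemma D.1.** *Each trial has welfare regret at least $\Delta$. With $g_0=2m\Delta$,*
$$g(z)=g_0+mw\big(P^*(z)-P_0\big)\in[g_0,g_0+\Lambda].$$
*Moreover, $T|Z-g(z)|\le2\,\mathrm{Reg}_T$ and $T|\mathbb E_zZ-g(z)|\le2\,\mathrm{Mean}$.*

*Proof.* The safe branch has welfare $\bar H(m\beta+R_{\max}P_0)=wP_0+2\Delta$. Every trial satisfies $w|P-P_0|\le\Lambda/m\le\Delta$. So the safe branch is efficient, and each trial loses at least $\Delta$.

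For $i\le m$, the safe branch is worth $wP_0-2\Delta$ to the others, while the best trial is worth $wP^*(z)\ge wP_0$ to them. Hence $p_{i*}=2\Delta+w(P^*(z)-P_0)$. For $i>m$, the safe branch is worth $W$ to the others, so $p_{i*}=0$. This gives the formula for $g$ and its range.

Finally, $\mathrm{Reg}_{0T}=T(g-Z)+\rho$, where $\rho=\sum_t(V^{\pi_*}(r_0)-V^{\pi^t}(r_0))$. Only trials contribute to $\rho$, each by at most $R_{\max}\bar H|P-P_0|\le\Delta$ in absolute value. Thus $|\rho|\le\mathrm{Reg}^W_T$. By (1),
$$T(g-Z)\le\mathrm{Reg}_{0T}+\mathrm{Reg}^W_T,\qquad T(Z-g)\le\mathrm{Reg}^\sharp_T.$$
These inequalities and their expectations give the last two claims. ∎

Let $k=2\lceil3\log_2T\rceil$, and take $\nu_0,\nu_1$ and $c_0$ from Lemma E.3. Under prior $v\in\{0,1\}$, the entries $z_{hj}/s$ are independent with law $\nu_v$. Write $\mathbb P_v$ and $\mathbb E_v$ for the joint law of $z$ and the interaction.

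The function $\psi$ is multilinear, and its partial derivatives are at least $1/2$. By independence,
$$\mathbb E_1g-\mathbb E_0g\ge mw\cdot\frac{\bar H\bar ds}2\cdot\frac{c_0}k=\frac{c_0\Lambda}{2k}.\tag{12}$$

The *transcript* consists of the seller's private randomness and all his observations. It determines $Z$. Let $\mathrm{TV}$ be the total variation distance between its laws under the two priors.

**Lemma D.2.** *For an absolute constant $c_1>0$,*
$$\mathrm{TV}\le T^{-5}+\sum_{v=0}^1\mathbb P_v\Big(n\mathrm{Reg}^W_T>\frac{c_1B_1^3}{(\Lambda T)^2}\Big).$$

*Proof.* Let $N_s=1/(64\bar Hs^2)$. Suppose first that the mechanism never makes more than $N_s$ trials.

Fix all coordinates of $z$ except $z_{hj}=u$, and let $Q$ be the law of the transcript when $u=0$. If the $r$-th trial occurs and is at $x_{\rm try}$ at step $h+1$, set
$$\xi_r=\frac{a_j(y-b)}{b(1-b)}.$$
Here $a$ is the action taken there, $y$ is the indicator of success, and $b$ is the success probability under $Q$. Otherwise set $\xi_r=0$. Under $Q$, the $\xi_r$ are martingale differences, with conditional variance at most $16\bar H$ by (11).

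The likelihood ratio of the transcript with respect to $Q$ is
$$\prod_{r\le N_s}(1+u\xi_r)=\sum_{\ell\ge0}u^\ell\sigma_\ell ,$$
where $\sigma_\ell$ is the elementary symmetric polynomial of degree $\ell$ in the $\xi_r$. Let $\sigma_\ell^{(r)}$ be the same polynomial in $\xi_1,\dots,\xi_r$. Since $\sigma^{(r)}_\ell=\sigma^{(r-1)}_\ell+\xi_r\sigma^{(r-1)}_{\ell-1}$, the martingale property gives
$$\mathbb E_Q\big(\sigma_\ell^{(r)}\big)^2\le\mathbb E_Q\big(\sigma_\ell^{(r-1)}\big)^2+16\bar H\,\mathbb E_Q\big(\sigma_{\ell-1}^{(r-1)}\big)^2.$$
By induction, $\mathbb E_Q(\sigma^{(r)}_\ell)^2\le\binom r\ell(16\bar H)^\ell$. Hence
$$s^\ell\,\mathbb E_Q|\sigma_\ell|\le(16\bar HN_ss^2)^{\ell/2}=2^{-\ell}.$$

Now average the likelihood ratio over $u/s\sim\nu_0$ and over $u/s\sim\nu_1$. The terms of degree at most $k$ agree. The two mixtures are therefore within total variation distance $\sum_{\ell>k}2^{-\ell}=2^{-k}$. By convexity, this remains true after averaging over the other coordinates. Changing the prior one coordinate at a time gives a total distance of at most $\bar H\bar d\,2^{-k}\le T^{-5}$.

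For a general mechanism, consider the version that plays only the safe branch after $\lfloor N_s\rfloor$ trials. The two versions have the same transcript unless the original makes more than $N_s$ trials. In that case Lemma D.1 gives
$$n\mathrm{Reg}^W_T>\frac{nN_s\bar H}{20}=\frac n{1280s^2}\ge\frac{c_1B_1^3}{(\Lambda T)^2},$$
because $s\le432\Lambda/(nn_RdH^2)$. The triangle inequality completes the proof. ∎

### D.4 Proof of Theorem 4.2

It remains to bound the risk. Write $B=\mathrm{Mean}$ and $S=\mathrm{Risk}_p$. We may assume $S<\infty$, so that $1\le B\le S$. By (2), $T^{-5}\le B_1^{-3}$. Lemma D.2 and Markov's inequality then give
$$\mathrm{TV}\le\frac{CB(\Lambda T)^2}{B_1^3}\qquad\text{whenever }\frac1T\le\Lambda\le\frac{nH}{240}.\tag{13}$$

**Case $p\le2$.** It suffices to treat $p=1$. Choose $\Lambda T=16kS/c_0$.

If $\Lambda>nH/240$, then $S\ge cnHT/k$. Since $B\ge cB_0$ and $B_0\le nHT$, we get $BS^2\ge cB_1^3/k^2$.

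Otherwise let $Z'=\Pi_{[g_0,g_0+\Lambda]}[Z]$. Lemma D.1 gives $\mathbb E_v|Z'-g|\le2S/T$. With (12),
$$\Lambda\cdot\mathrm{TV}\ge\mathbb E_1Z'-\mathbb E_0Z'\ge\frac{c_0\Lambda}{2k}-\frac{4S}T=\frac{c_0\Lambda}{4k}.$$
Now (13) gives $BS^2\ge cB_1^3/k^3$. In both cases $S\ge c\,\Phi_1(B)/k^{3/2}$.

**Case $p>2$.** Put $\alpha=1-1/p$, and choose $\Lambda T=16kB/c_0$.

If $\Lambda>nH/240$, then $B\ge cB_1/k$, so $\Phi_p(B)\le Ck^3B\le Ck^3S$.

Otherwise, (12) and the bound on $|\mathbb E_zZ-g(z)|$ in Lemma D.1 give
$$\mathbb E_1Z-\mathbb E_0Z\ge\frac{c_0\Lambda}{2k}-\frac{4B}T=\frac{4B}T.$$
The variation measure of the difference of the two transcript laws has mass $2\,\mathrm{TV}$ and is dominated by their sum. Hölder's inequality and Lemma D.1 therefore give
$$\mathbb E_1Z-\mathbb E_0Z\le(2\,\mathrm{TV})^\alpha\Big(\sum_{v=0}^1\mathbb E_v|Z-g_0|^p\Big)^{1/p}\le2\,\mathrm{TV}^\alpha\Big(\frac{2S}T+\Lambda\Big)\le\frac{CkS}T\,\mathrm{TV}^\alpha.$$
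By (13), $\mathrm{TV}\le Ck^2(B/B_1)^3$. Combining these bounds gives $S\ge c\,\Phi_p(B)/k^{1+2\alpha}$. Since $k=O(\log T)$ and $\alpha\le1$, the theorem follows. ∎

### D.5 Proof of Proposition 4.3

Choose $\Lambda T=c_2\sqrt{B_1^3/S}$, where $c_2=\min\{\sqrt{c_1},1/240\}$. This is admissible, because $B_1^3/S\le nHTB_0\le(nHT)^2$. The threshold in Lemma D.2 is at least $S$, so $\mathrm{TV}\le3T^{-5}$. Since $|Z|\le nT$, Lemma D.1 and (12) give
$$\frac{c_0\Lambda T}{2k}-4\,\mathrm{Mean}\le T(\mathbb E_1Z-\mathbb E_0Z)\le6nT^{-3}\le1\le\mathrm{Mean}.$$
Rearranging proves the claim. ∎

## E Other Supporting Lemmas

**Lemma E.1** (He et al., 2023, Theorem 5.1). *Consider a linear MDP with dimension $d$, horizon $H$, finitely many actions and known deterministic rewards in $[0,1]$. The algorithm LSVI-UCB++ plays a deterministic Markov policy in each episode. With probability at least $1-\delta$, its regret over $N$ episodes is at most*
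$$\big(d\sqrt{H^3N}+d^7H^8\big)\cdot\operatorname{polylog}(dHN/\delta).$$

**Lemma E.2** (Rosenthal's inequality; Johnson et al., 1985). *For independent centered random variables $\xi_i$ and $p\ge2$,*
$$\Big\|\sum_i\xi_i\Big\|_p\le Cp\bigg[\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|\xi_i|^p\Big)^{1/p}\bigg].$$

**Lemma E.3** (Cai and Low, 2011, Lemma 1, with Bernstein's approximation theorem as quoted there). *There is an absolute constant $c_0\in(0,1]$ with the following property. For every even $k>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $k$ and which satisfy*
$$\int|u|\,d\nu_1-\int|u|\,d\nu_0\ge\frac{c_0}k .$$
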